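# Random Exploration Steps Are Summable: Convergence to a Single Directionally Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenstein and Hallak showed that adding one random trial step per iteration to any feasible method makes all accumulation points directionally (d-)stationary. The accepted steps are square summable, which still allows them to keep the iterates moving forever. We prove that they are almost surely summable on bounded sets, for every base method, when the objective is locally Lipschitz and the problem is definable in an o-minimal structure. Hence bounded runs of pure exploration, and of the augmented DCA, prox-linear and INGD methods, converge to a single d-stationary point, at a polynomial rate on semialgebraic problems. The proof rests on a Kurdyka–Łojasiewicz inequality for volumes. The usual inequality is not enough: for every exponent in $(0,1)$, we construct a function that satisfies it and on which exploration accumulates at a whole circle with high probability.

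## 1 Introduction

### 1.1 Problem formulation

We study the problem
$$\min_{x\in C}h(x),$$
where $h:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $C$ is closed and convex, with more than one point.

The Random Exploration Procedure (REP) of Greenstein and Hallak (2026a) draws a trial step from a fixed distribution. It accepts a step of length $t$ if the step is feasible and lowers $h$ by more than $\gamma t^2/2$. The result then competes with the point proposed by a base method, called the oracle. Their Theorem 4.1 states that, for every oracle, the accepted lengths satisfy $\sum_k(t^k_{ex})^2<\infty$, and almost surely all accumulation points are d-stationary.

They also show that the augmentation preserves the rate of the base method. We ask whether it preserves *convergence of the iterates*. Square summable steps can cover an infinite distance, so exploration might turn a convergent method into a divergent one. The oracle-independent form of the question is:

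> Is $\sum_k t^k_{ex}$ finite, whatever the oracle does?

The usual proof of finite length bounds each step by the decrease it produces, using the Kurdyka–Łojasiewicz (KL) inequality. No such bound holds for REP. For $h(x)=|x|$ and small $x>0$, the step from $x$ to $-x+3\gamma x^2$ is accepted, has length about $2x$, and gains only $3\gamma x^2$. One must show that wasteful steps are not much more likely than useful ones. This concerns the volumes of sublevel sets, which the KL inequality does not control well enough.

**Main contributions.**

- **Summability for every oracle.** On definable problems, and for regular samplers such as the uniform one, the exploration steps taken from any bounded set are almost surely summable (Theorem 4.1). We need no smoothness, Clarke regularity or polynomial boundedness.
- **A KL inequality for volumes.** Definable sublevel sets can be moved to lower levels at an integrable speed while keeping a fixed fraction of their local volume, up to a negligible error (Theorem 4.2).
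- **Convergence to one d-stationary point.** For pure exploration and for all three oracles of Greenstein and Hallak, the iterates almost surely have finite length or tend to infinity. The rate is polynomial on semialgebraic problems with bounded level sets (Theorem 5.1 and Proposition 5.2).
- **Failure under the Łojasiewicz inequality.** Without definability, exploration can destroy convergence, even under a Łojasiewicz inequality with an arbitrarily small positive exponent (Theorem 6.1).

### 1.2 Mathematical preliminaries

We write $B[x,\rho]$ for a closed Euclidean ball, $\operatorname{vol}$ for Lebesgue measure, and $\partial^C$, $\partial^L$ for the Clarke and limiting subdifferentials. Let $L$ be the subspace parallel to $\operatorname{aff}C$, and let $d=\dim L$. A point $x\in C$ is *d-stationary* if $h'(x;w)\ge0$ for all $w$ in the cone of feasible directions at $x$, or equivalently in its closure.

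**Assumption A1.** The function $h$ is locally Lipschitz, and $\inf_C h>-\infty$.

**Assumption A2.** Both $h$ and $C$ are definable in a fixed o-minimal structure on the real field.

Assumption A2 covers semialgebraic problems, as well as objectives built from polynomials, maxima, exponentials and logarithms. Together with A1 it implies directional differentiability, because a bounded definable difference quotient has a limit.

We use the following standard facts (van den Dries, 1998).

- A definable property of $s>0$ holds for all small $s$ or fails for all small $s$.
- A definable function of $s$ is $C^1$ and monotone for small $s$.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is $C^1$ off a set of lower dimension.
- The members of a definable family have a uniformly bounded number of isolated points.

**Definition 1.1 (Weight).** A *weight* is a positive, nonincreasing, integrable, definable function $\psi$ on some interval $(0,s_0)$.

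Weights play the role of derivatives of desingularizing functions. Sums and positive multiples of weights are weights, and so is $\psi(s/2)$. They have three further properties.

- **(W1)** $s\psi(s)\to0$ as $s\downarrow0$.
- **(W2)** If $u(s)$ is a bounded definable curve, then $\|u'(s)\|$ is bounded by a weight for small $s$. Indeed, the coordinates of $u$ and $u'$ are monotone for small $s$.
- **(W3)** If the structure is polynomially bounded, as the semialgebraic one is, then $s^{-\beta}\psi(s)$ is integrable near $0$ for some $\beta>0$. Indeed, $\psi$ is then asymptotic to a multiple of a power of $s$ (Miller, 1994).

## 2 Related Work

Table 1 lists the closest results. We know of no earlier finite-length theorem for random search with sufficient decrease on general nonsmooth definable functions.

**Methods that reach d-stationarity.** The guarantees of Greenstein and Hallak (2026a, 2026b) concern accumulation points. So do those of Pang, Razaviyayn and Alvarado (2017), Feng and Yuan (2026) and Niu (2026), who treat DC programs with a finite-max structure. For that class, Lu, Zhou and Sun (2019) obtain convergence of the whole sequence under additional assumptions.

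**Finite length under the KL inequality.** The inequality is due to Łojasiewicz (1963), Kurdyka (1998) and, for nonsmooth definable functions, Bolte, Daniilidis, Lewis and Shiota (2007). The framework of Attouch, Bolte and Svaiter (2013) needs a relative error condition, which REP violates. The randomized framework of Yang, Jiang, Liu and Yue (2026) requires each squared step to be at most a constant times its conditional mean. This fails for REP when its acceptance probability tends to zero, as it does for $h(x)=|x|$. Khanh, Mordukhovich and Tran (2023) prove convergence of derivative-free methods on smooth KL functions.

**Definability beyond the KL inequality.** Lai and Song (2025) prove convergence of bounded subgradient sequences with steps of order $1/k$ in polynomially bounded structures. Ríos-Zertuche (2022) shows that the KL inequality does not suffice for that method. We find a similar separation for a method that has sufficient decrease.

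**Geometry of sublevel sets.** Bolte, Daniilidis, Ley and Mazet (2010) and Daniilidis and Drusvyatskiy (2017) interpret the KL inequality as a bound on the speed of moving sets. Theorem 4.2(i) is a form of their results, and Theorem 4.2(ii) is the new part. Its proof uses the parametrization theorem of Yomdin and Gromov, in the o-minimal version of Pila and Wilkie (2006).

*Table 1: Comparison of convergence guarantees.*

| Work | Method | Objective | Guarantee for bounded runs |
|---|---|---|---|
| Greenstein and Hallak (2026a) | REP, any oracle | Lipschitz, directionally differentiable | Square summable steps, d-stationary accumulation points |
| Khanh et al. (2023) | Approximate gradients | Smooth, KL | Convergence to a stationary point |
| Lai and Song (2025) | Subgradient | Lipschitz, polynomially bounded structure | Convergence to a Clarke critical point |
| This work | REP, any oracle | Lipschitz, any o-minimal structure | Summable exploration steps |
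| This work | REP, oracles of Section 5 | Lipschitz, any o-minimal structure | Finite length, d-stationary limit |

## 3 The Random Exploration Procedure

We analyze the method of Greenstein and Hallak without modification.

**Algorithm 1.** Given $x^0\in C$, parameters $\gamma,r>0$ and an oracle $\mathcal O_C$ with outputs in $C$, repeat for $k=0,1,\dots$

1. Draw a unit vector $v^k\in L$ and a length $\hat t^k\in[0,r]$.
2. Set $t^k_{ex}=\hat t^k$ if $x^k+\hat t^kv^k\in C$ and $h(x^k+\hat t^kv^k)+\frac\gamma2(\hat t^k)^2<h(x^k)$. Otherwise set $t^k_{ex}=0$.
3. Set $y^{k+1}=\mathrm{REP}(x^k):=x^k+t^k_{ex}v^k$ and $z^{k+1}=\mathcal O_C(x^k)$.
4. Let $x^{k+1}$ minimize $h$ over $\{y^{k+1},z^{k+1}\}$.

The pairs $(v^k,\hat t^k)$ have a common law. Their two components are independent of each other and of the $\sigma$-algebra $\mathcal F_{k-1}$ generated by $x^0,\dots,x^k$ and the earlier samples. The oracle may be randomized and adaptive.

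**Assumption A3.** The direction has a density on the unit sphere of $L$ that is bounded above and away from zero. For some $a>0$, the length has a density on $(0,r]$ that lies between two positive multiples of $t^{a-1}$.

Under A3 the trial step has a density $p$ on $L$ with
$$p(w)\asymp\|w\|^{a-d},\qquad 0<\|w\|\le r.\tag{1}$$
Both samplers in the experiments of Greenstein and Hallak (2026a) satisfy A3 with $a=1$.

**Remark 3.1 (Full support is not enough).** Let $h(x)=|x|$ on $\mathbb R$, and fix $0<\epsilon<\min\{1/(4\gamma),r/2\}$. Put $\xi_j=(-1)^j\epsilon/j$, $t_j=|\xi_{j+1}-\xi_j|$ and $t_0=r$. Up to normalization, give the length $t_j$ mass $4^{-j^2}$, and spread mass $4^{-(j+1)^2}$ uniformly on $(t_j,t_{j-1})$, for each $j\ge1$. This law has full support.

The move from $\xi_j$ to $\xi_{j+1}$ passes the test, and every move from $\xi_j$ that passes it is shorter than $t_{j-1}$. So the next accepted point differs from $\xi_{j+1}$ with probability at most $16^{-j}$. Pure exploration from $\xi_1$ therefore has infinite length with probability at least $14/15$.

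## 4 Convergence Analysis

This section bounds the total length of the exploration steps. The three supporting results are proved in Appendix A.

**Theorem 4.1 (Summable exploration).** Let A1–A3 hold, let $R>0$, and run Algorithm 1 with any oracle.

1. Almost surely, $\sum_k t^k_{ex}\,\mathbf 1\{\|x^k\|\le R\}<\infty$.
2. If the structure is polynomially bounded, there is a constant $b>0$, independent of the oracle, such that $\sum_{i\ge k}t^i_{ex}=O(k^{-b})$ almost surely on the event $\{\sup_k\|x^k\|\le R\}$.

The proof compares trial points of about the same length. Those that pass the test lie in the current sublevel set. We move them by a fraction of that length into a lower sublevel set, and lose only a constant factor of volume. The moved points are almost as likely to be sampled, and the decrease they produce pays for the original ones. The next theorem provides this motion.

**Theorem 4.2 (KL inequality for volumes).** Let $(S_s)_{0<s<1}$ be a definable family of subsets of a bounded set in $\mathbb R^n$, each with nonempty interior, and let $K\in\mathbb N$. There are a weight $\psi$ and a constant $M$ such that, for all small $s$ and all $\delta\in[0,s^{3/2}]$:

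(i) $\operatorname{dist}(y,S_{s-\delta})\le\psi(s)\delta$ for every $y\in S_s$;

(ii) for every Borel set $E\subseteq S_s$,
$$\operatorname{vol}E\le M\operatorname{vol}\{y\in S_{s-\delta}:\operatorname{dist}(y,E)\le\psi(s)\delta\}+s^K.$$

**Lemma 4.3 (Length against decrease).** Let A1–A3 hold, fix $R>0$ and $\bar h\in\mathbb R$, and put $q=2(d+a+1)$. There are a weight $\psi$ on some $(0,s_0)$ and a constant $M$ with the following property. If $x\in C\cap B[0,R]$ and $s:=h(x)-\bar h\in(0,s_0)$, then the decrease $D=h(x)-h(\mathrm{REP}(x))$ satisfies
$$\mathbb E\big[t_{ex}\mathbf 1\{D\le s\}\big]\le M\psi(s)\,\mathbb E\min\{D,s\},\qquad s^q\le M\,\mathbb E\min\{D,s\}.$$

**Lemma 4.4 (Stationary values).** Under A1 and A2, $h$ takes finitely many values at d-stationary points.

*Proof of Theorem 4.1.* Fix a d-stationary value $\bar h$, and take $\psi,s_0,M$ from Lemma 4.3. Define
$$s_k=h(x^k)-\bar h,\qquad D_k=h(x^k)-h(y^{k+1}),\qquad G_k=\{\|x^k\|\le R,\ 0<s_k<s_0\}.$$
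Step 4 gives $s_{k+1}\le s_k-D_k$. So the intervals $(s_k-\min\{D_k,s_k\},\,s_k]$, over the indices for which $G_k$ occurs, are disjoint subsets of $(0,s_0)$. For every nonincreasing $\phi\ge0$ it follows that
$$\sum_k\mathbf 1_{G_k}\,\phi(s_k)\min\{D_k,s_k\}\le\int_0^{s_0}\phi .$$
Since $G_k\in\mathcal F_{k-1}$, we may apply Lemma 4.3 conditionally on $\mathcal F_{k-1}$. For every $\beta\ge0$ this yields
$$\mathbb E\sum_k\mathbf 1_{G_k}\,s_k^{-\beta}\,t^k_{ex}\,\mathbf 1\{D_k\le s_k\}\le M\int_0^{s_0}s^{-\beta}\psi(s)\,ds,\qquad \mathbb E\sum_k\mathbf 1_{G_k}s_k^q\le Ms_0.\tag{2}$$

*Part 1.* Consider a run that visits $B[0,R]$ infinitely often, since otherwise there is nothing to prove. It has an accumulation point, which is almost surely d-stationary (Greenstein and Hallak, 2026a, Theorem 4.1). By Lemma 4.4, $h(x^k)$ decreases to one of finitely many deterministic values $\bar h$.

For this value, $D_k\le s_k$ for all $k$, and $s_k<s_0$ for large $k$. Moreover, $s_k=0$ forces $t^k_{ex}=0$. The first bound in (2) with $\beta=0$ now proves the claim.

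*Part 2.* If the run stays in $B[0,R]$, the second bound in (2) gives $\sum_ks_k^q<\infty$ almost surely. As $s_k$ is nonincreasing,
$$s_k=O(k^{-1/q}).\tag{3}$$
By (W3), choose $\beta>0$ that makes the integral in (2) finite for each of the finitely many $\bar h$. Then, almost surely,
$$\sum_{i\ge k}t^i_{ex}\le s_k^\beta\sum_{i:\,s_i>0}s_i^{-\beta}t^i_{ex}=O(k^{-\beta/q}).\qquad\square$$

## 5 Oracle Instantiations

An arbitrary oracle can wander while decreasing $h$. Convergence of the iterates therefore needs a condition on the oracle's own steps.

### 5.1 General transfer of finite length

We use the following property.

**(L)** For every $R>0$ and $\bar h\in\mathbb R$, there is a weight $\psi$ on some $(0,s_0)$ such that
$$\|z-x\|\le\int_{h(z)-\bar h}^{h(x)-\bar h}\psi$$
whenever $z$ is a possible output at $x\in C\cap B[0,R]$ and $\bar h\le h(z)\le h(x)<\bar h+s_0$.

The condition involves only one call, so it applies at points produced by exploration.

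**Theorem 5.1 (Convergence of the iterates).** Let A1–A3 and (L) hold. Almost surely, either $\|x^k\|\to\infty$, or
$$\sum_k\|x^{k+1}-x^k\|<\infty$$
and $x^k$ converges to a d-stationary point $x^*$.

If the structure is polynomially bounded and $\{x\in C:h(x)\le h(x^0)\}$ is bounded, there is a constant $b>0$ such that $\|x^k-x^*\|=O(k^{-b})$ almost surely.

*Proof.* Let $\bar h=\lim_kh(x^k)$ and $s_k=h(x^k)-\bar h$. Consider the steps that start in $B[0,R]$. The exploration steps among them have finite total length by Theorem 4.1. By (L), an oracle step with large index $k$ has length at most $\int_{s_{k+1}}^{s_k}\psi$, and these integrals have a finite sum. Hence, almost surely, for every $R\in\mathbb N$,
$$\sum_k\|x^{k+1}-x^k\|\,\mathbf 1\{\|x^k\|\le R\}<\infty .$$

If $\|x^k\|\not\to\infty$, choose $R$ such that $B[0,R-1]$ is visited infinitely often. Take a visit after which the tail of this series is below $1$. The run never leaves $B[0,R]$ afterwards, so it has finite length. Its limit is an accumulation point and is thus almost surely d-stationary.

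For the rate, (W3) bounds the total length of the oracle steps after a large time $k$ by $\int_0^{s_k}\psi=O(s_k^\beta)$. By Lemma 4.4, $\beta$ can be taken deterministic. Combine this bound with (3) and part 2 of Theorem 4.1. $\square$

### 5.2 DCA, prox-linear and gradient sampling oracles

**Proposition 5.2 (Proof in Appendix B).** Under A1 and A2, each of the following oracles satisfies (L), for any choice among its admissible outputs.

(a) *Pure exploration and INGD.* The oracle returns either $x$ or a point that lowers $h$ by at least a fixed constant $\bar\eta>0$. This includes $\mathcal O_C(x)=x$ and the single-pass INGD oracle (Greenstein and Hallak, 2026a, Lemma E.1).

(b) *DCA.* Here $h=f_1-f_2$, where $f_i$ is finite, definable and $\mu_i$-strongly convex, with $\mu_i\ge0$ and $\mu_1+\mu_2>0$. The output $z$ minimizes $f_1-\langle\xi,\cdot\rangle$ over $C$ for some $\xi\in\partial f_2(x)$.

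(c) *Prox-linear.* Here $C=\mathbb R^n$ and $h=c\circ F$, with $c$ and $F$ definable. The function $c$ is $L_c$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz, and $\rho>L_cL_F$. With $\ell=F(x)+\nabla F(x)(z-x)$, the output satisfies
$$c(\ell)+\tfrac\rho2\|z-x\|^2\le h(x),\qquad \nabla F(x)^\top\xi+\rho(z-x)=0$$
for some $\xi\in\partial^Cc(\ell)$. If $c=f-g$ with $f,g$ finite, convex and definable, one may instead require $\xi\in\partial f(\ell)-\partial g(\ell)$.

Part (c) covers the Clarke, limiting and DC termination rules of Greenstein and Hallak (2026a, Appendix D).

## 6 Failure under the Łojasiewicz Inequality

Many convergence theorems use definability only to obtain the KL inequality. Theorem 4.1 cannot be proved in that way.

**Theorem 6.1 (Proof in Appendix C).** Let $\theta\in(0,1)$, $n>1+6/\theta$ and $\gamma,r>0$. There are a constant $\kappa>0$ and a coercive, locally Lipschitz, directionally differentiable function $h$ on $\mathbb R^n$, with $\min h=0$, that have the following properties.

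1. $\operatorname{dist}(0,\partial^Lh(x))\ge\kappa\min\{1,h(x)\}^\theta$ for all $x$.
2. Run Algorithm 1 with $C=\mathbb R^n$, $\mathcal O_C(x)=x$, and uniform directions and lengths. For every $\epsilon>0$ there is a starting point from which, with probability at least $1-\epsilon$, the accumulation points form a circle.

The proximal point method has finite length on this function (Attouch and Bolte, 2009). For $\theta=1/2$, property 1 is a Polyak–Łojasiewicz inequality on $\{h\le1\}$, and $n=14$ suffices.

The function has a sequence of almost flat terraces along a spiral. A tree of narrow channels drains each terrace to level zero. The channels supply the slope in property 1, but their volume is so small that exploration misses them. The iterates hop from terrace to terrace instead.

## 7 Conclusions and Limitations

**Conclusions.** On definable problems, exploration adds only a finite length to a bounded run, whatever the oracle does. For the standard oracles, it therefore yields a single d-stationary limit. The reason is a bound on the local volumes of sublevel sets, and the classical Łojasiewicz inequality cannot replace it.

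**Limitations.** The rate is asymptotic. Its constant is random, and its exponent is not optimized. The counterexample uses the limiting subdifferential and a dimension that grows as $\theta\downarrow0$. We do not determine the least dimension in which such an example exists.

## Appendix A. Proofs for Section 4

### A.1 The KL inequality for volumes

Let $I=(0,1)^n$. We use the following result.

**Parametrization theorem** (Pila and Wilkie, 2006, Corollary 5.2). *Let $(Z_s)$ be a definable family of $n$-dimensional subsets of $I$. There are finitely many definable maps $(s,u)\mapsto\Psi_s(u)$ such that, for each $s$, the maps $\Psi_s:I\to Z_s$ are $C^2$, their partial derivatives of orders one and two are bounded by $1$, and their images cover $Z_s$.*

A *chart* is a definable family of $C^1$ maps $\Phi_s:I\to S_s$, defined for small $s$, with $\sup_{s,u}\|D\Phi_s(u)\|<\infty$. Write $J(s,u)=|\det D\Phi_s(u)|$.

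We will move $\Phi_s(u)$ to $\Phi_{s-\delta}(u)$. The first lemma bounds the displacement by differentiating along a worst-case curve, an idea used by Kurdyka (1998) and by Pila and Wilkie (2006).

**Lemma A.1 (Displacement).** For every chart there is a weight $\psi$ such that $\|\Phi_s(u)-\Phi_{s-\delta}(u)\|\le\psi(s)\delta$ for all small $s$, all $\delta\in[0,s/2]$ and all $u\in I$.

*Proof.* Let $\Omega$ be the open set of points near which $(s,u)\mapsto\Phi_s(u)$ is $C^1$. Its complement is definable and has measure zero. Put
$$g(s)=\sup\{\|\partial_s\Phi_s(u)\|:(s,u)\in\Omega\}\in[0,\infty].$$
For small $s$, choose definably a point $u(s)$ with $(s,u(s))\in\Omega$ at which $\|\partial_s\Phi_s\|\ge\frac12\min\{g(s),1/s\}$. By the chain rule,
$$(\partial_s\Phi_s)(u(s))=\frac d{ds}\big[\Phi_s(u(s))\big]-D\Phi_s(u(s))\,u'(s).$$
Both $u(s)$ and $\Phi_s(u(s))$ are bounded definable curves. So (W2) gives a weight $\psi_0$ with $\min\{g(s),1/s\}\le\psi_0(s)$. By (W1), $g\le\psi_0$ for small $s$.

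We next check continuity in $s$. For each rational $u$, the map $s\mapsto\Phi_s(u)$ has finitely many discontinuities. The maps $\Phi_s$ have a common Lipschitz constant. Hence, outside one countable set of parameters, $s\mapsto\Phi_s(u)$ is continuous for every $u$. The set of parameters at which continuity fails for some $u$ is definable and countable, so it is finite. It is therefore absent near $0$.

For almost every $u$, the set $\{s:(s,u)\notin\Omega\}$ is definable and null, hence finite. For such $u$, integration gives the claim with $\psi(s)=\psi_0(s/2)$. Continuity in $u$ extends it to all of $I$. $\square$

The motion loses volume where the Jacobian drops quickly. Define the *unstable set* of a chart by
$$U_s=\Big\{u\in I:\ J(s,u)\ge s^{K+1},\ \ J(s',u)<\tfrac12J(s,u)\text{ for some }s'\in[s-s^{3/2},s]\Big\}.$$
This is a definable family.

**Lemma A.2 (The unstable set is thin).** For small $s$, the set $U_s$ contains no ball of radius $s^{1/4}$.

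*Proof.* Otherwise there is a definable curve with $B[u(s),s^{1/4}]\subseteq U_s$ for all small $s$. By (W1) and (W2), $\|u'(s)\|\le1/s$ for small $s$.

Fix a small $s$, and put $u=u(s)$. For $\sigma\in[s-s^{4/3},s]$ we have $\|u(\sigma)-u\|\le2s^{1/3}\le\sigma^{1/4}$. Thus $u\in U_\sigma$ throughout this interval.

Let $m=\lfloor s^{-1/6}\rfloor$ and $\sigma_0=s$. For $i<m$, choose $\sigma_{i+1}\in[\sigma_i-\sigma_i^{3/2},\sigma_i]$ with $J(\sigma_{i+1},u)<\frac12J(\sigma_i,u)$. These choices are possible because $ms^{3/2}\le s^{4/3}$, so every $\sigma_i$ stays in the interval. Then
$$(s/2)^{K+1}\le J(\sigma_m,u)\le2^{-m}\sup J,$$
which is false for small $s$. $\square$

**Lemma A.3 (Thin images have small Jacobian).** Let $\Psi:I\to\mathbb R^n$ be $C^2$, with partial derivatives of orders one and two bounded by $1$. If $\Psi(I)$ contains no ball of radius $\epsilon$, then $|\det D\Psi|\le A_n\sqrt\epsilon$, where $A_n$ depends only on $n$.

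*Proof.* Implied constants depend only on $n$. Both $D\Psi$ and its determinant are bounded and Lipschitz. Suppose $\lambda=|\det D\Psi(u)|>0$.

Move $u$ toward the center of $I$ by a small multiple of $\lambda$. This gives a point $u_1$ at distance $\gtrsim\lambda$ from $\partial I$, with $|\det D\Psi(u_1)|\ge\lambda/2$. The least singular value $\varsigma$ of $D\Psi(u_1)$ satisfies $\varsigma\gtrsim\lambda$.

There is therefore a ball $B[u_1,\rho]\subseteq I$, with $\rho\gtrsim\lambda$, on which $\|D\Psi-D\Psi(u_1)\|\le\varsigma/2$. By the contraction argument of the inverse function theorem, its image contains a ball of radius $\varsigma\rho/2\gtrsim\lambda^2$. Hence $\lambda^2\lesssim\epsilon$. $\square$

*Proof of Theorem 4.2.* After rescaling, the parametrization theorem gives finitely many charts whose images cover $S_s$. Call them generation $0$. Lemma A.1 applied to these charts proves (i).

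We now refine the charts on their unstable sets. Let $\Phi$ be a chart of generation $m$. If its unstable set is null for all small $s$, then $\Phi$ has no children. Otherwise, apply the parametrization theorem to $(U_s)$, and let the compositions $\Phi_s\circ\Psi_s$ be the children of $\Phi$. They are charts of generation $m+1$, and their images cover $\Phi_s(U_s)$.

By Lemmas A.2 and A.3, $|\det D\Psi_s|\le A_ns^{1/8}$. So a chart of generation $m$ has $\sup_uJ(s,u)=O(s^{m/8})$. In generation $8K+9$, the unstable sets are empty for small $s$, and the construction stops.

We have obtained finitely many charts, say $N$. Lipschitz maps preserve null sets, so the sets $\Phi_s(I\setminus U_s)$ cover $S_s$ up to a null set. Let $\psi$ be the sum of the weights that Lemma A.1 gives for these charts.

Fix $E\subseteq S_s$ and $\delta\le s^{3/2}$. For each chart put
$$G=\{u\in I:\Phi_s(u)\in E,\ J(s-\delta,u)\ge\tfrac12J(s,u)\}.$$
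A point $u\notin U_s$ with $\Phi_s(u)\in E$ either lies in $G$ or has $J(s,u)<s^{K+1}$. The area formula gives
$$\operatorname{vol}E\le\sum_\Phi\Big(s^{K+1}+2\int_GJ(s-\delta,u)\,du\Big).$$

A point with nonzero Jacobian is isolated in its fiber. The number of isolated points in a fiber is at most a constant $N'$, uniformly over the charts and the parameter. So the area formula also gives
$$\int_GJ(s-\delta,u)\,du\le N'\operatorname{vol}\Phi_{s-\delta}(G).$$
The set $\Phi_{s-\delta}(G)$ lies in $S_{s-\delta}$, within distance $\psi(s)\delta$ of $E$. This proves (ii) with $M=2NN'$, once $s\le1/N$. $\square$

### A.2 The supporting lemmas

*Proof of Lemma 4.3.* We work in $\operatorname{aff}C$, with $d$-dimensional volume. Implied constants do not depend on $x$ or $s$.

Let $X=C\cap B[0,R+1]$. We may assume that $C$ meets $B[0,R]$ and that $\min_Xh\le\bar h$, since otherwise the claim is vacuous for small $s_0$. Then $X$ is a convex body. Shrinking it toward one of its points $w$ shows that $\operatorname{vol}(X\cap B[w,\rho])\gtrsim\rho^d$ for $\rho\le1$. Let $\Lambda\ge1$ be a Lipschitz constant of $h$ on $X$.

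The compact sets $S_s=\{w\in X:h(w)\le\bar h+s\}$ have nonempty interior. Apply Theorem 4.2 with $K\ge(d+1)q$, and enlarge $\psi$ so that $\psi(s)\ge s^{-3/4}$. Put
$$\eta=\frac1{\psi(s)},\qquad \ell_0=\frac{\eta}{1+16\gamma},\qquad \ell_i=2^{-i}\ell_0,\qquad \bar D=\min\{D,s\}.$$
For small $s$ we have $s\le\eta\le s^{3/4}$ and $2\ell_0\le\min\{1,r\}$. In particular, $\eta\ell_i\le s^{3/2}$. Since $\frac\gamma2(2\ell_i)^2<\eta\ell_i/4$,
$$\text{a trial point in }S_{s-\eta\ell_i/4}\cap B[x,2\ell_i]\text{ is accepted and gives }\bar D\ge\eta\ell_i/4.\tag{4}$$

*The second inequality.* By Theorem 4.2(i), some $w_0\in S_{s-\eta\ell_0/2}$ satisfies $\|w_0-x\|\le\ell_0/2$. Let $\rho=\eta\ell_0/(4\Lambda)$, so that $\rho\gtrsim s^2$. By Lipschitz continuity, every $w\in X\cap B[w_0,\rho]$ lies in $S_{s-\eta\ell_0/4}$ and satisfies $\rho\le\|w-x\|\le\ell_0$. By (1), the trial density at such a point is $\gtrsim\rho^a$. Now (4) gives
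$$\mathbb E\bar D\gtrsim\rho^{d+a+1}\gtrsim s^q.\tag{5}$$

*The first inequality.* We distinguish three ranges of $t_{ex}$. Steps with $t_{ex}\le s^q$ contribute $\lesssim\mathbb E\bar D$, by (5). If $t_{ex}>\ell_0$ and $D\le s$, the acceptance test gives
$$t_{ex}\le\frac{t_{ex}^2}{\ell_0}\le\frac{2D}{\gamma\ell_0}\lesssim\psi(s)\bar D.$$

Every remaining step satisfies $\ell_i/2<t_{ex}\le\ell_i$ for some $i$ with $\ell_i>s^q$. For such $i$, define
$$E_i=\{w\in S_s:\tfrac12\ell_i<\|w-x\|\le\ell_i\},\qquad F_i=\{w\in S_{s-\eta\ell_i/4}:\tfrac14\ell_i\le\|w-x\|\le2\ell_i\}.$$
Apply Theorem 4.2(ii) with $\delta=\eta\ell_i/4$, for which $\psi(s)\delta=\ell_i/4$. It gives $\operatorname{vol}E_i\lesssim\operatorname{vol}F_i+s^K$. With $y=\mathrm{REP}(x)$, (1) and (4) then yield
$$\mathbb P(\ell_i/2<t_{ex}\le\ell_i)\lesssim\ell_i^{a-d}\operatorname{vol}E_i\lesssim\mathbb P(y\in F_i)+\ell_i^{-d}s^K\le\mathbb P(y\in F_i)+s^q.$$

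On $\{y\in F_i\}$ we have $\ell_i\le4\psi(s)\bar D$, and each point lies in at most four of the sets $F_i$. Multiplying by $\ell_i$ and summing shows that this range contributes $\lesssim\psi(s)\mathbb E\bar D+s^q$. The claim follows from (5) and $\psi\ge1$. $\square$

*Proof of Lemma 4.4.* This is a case of the definable Sard theorem, and we give the short argument. The set of d-stationary values is definable. If it is infinite, there is a $C^1$ curve of d-stationary points with $h(x(\sigma))=\sigma$ on an open interval. The vector $-x'(\sigma)$ is a limit of feasible directions at $x(\sigma)$. Local Lipschitz continuity gives $h'(x(\sigma);-x'(\sigma))=-1$, a contradiction. $\square$

## Appendix B. Proofs for Section 5

The next lemma adapts the value function approach of Bolte and Pauwels (2016) to a single oracle call. For DCA, the model value below is the primal-dual potential that also underlies the analysis of Liu, Pong and Takeda (2019).

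**Lemma B.1.** Suppose every input-output pair $(x,z)$ extends to a triple $\omega=(x,z,\xi)$ in a definable set $\mathcal R$, on which $\xi$ is bounded whenever $x$ and $z$ are. Suppose a definable function $e:\mathcal R\to\mathbb R$ and a constant $\alpha>0$ satisfy the following.

1. On $\mathcal R$, we have $h(z)\le e\le h(x)$ and $h(x)-h(z)\ge\alpha\|z-x\|^2$.
2. Along each bounded definable $C^1$ curve in $\mathcal R$, we have $|e'|\le M\|z-x\|\,\|\omega'\|$ almost everywhere, for some $M$.

Then (L) holds.

*Proof.* Restrict to triples with $\|x\|\le R$ and $\bar h\le h(z)\le h(x)\le\bar h+1$. They form a bounded set. We first find a weight $\psi_1$ such that
$$\|z-x\|\,\psi_1(e-\bar h)\ge1\quad\text{whenever }e-\bar h\text{ is positive and small}.\tag{6}$$

This is vacuous if no triple has $e=\bar h+\sigma$ for small $\sigma>0$. Otherwise, let $m(\sigma)$ be the infimum of $\|z-x\|$ over these triples. Choose a definable curve of them with $\|z-x\|\le m(\sigma)+\sigma$. By hypothesis 2 and (W2), there is a weight $\psi_0$ with
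$$1=e'\le(m(\sigma)+\sigma)\psi_0(\sigma)$$
for small $\sigma$. By (W1), (6) holds with $\psi_1=2\psi_0$.

Now let $s=h(x)-\bar h$ be small, and put $s'=h(z)-\bar h$. If $s=0$, then $z=x$. If $s'\ge s/2>0$, then (6) gives $\|z-x\|\psi_1(s/2)\ge1$, so
$$\|z-x\|\le\psi_1(s/2)\|z-x\|^2\le\frac1\alpha\int_{s'}^s\psi_1(\sigma/2)\,d\sigma.$$
If $s'<s/2$, then
$$\|z-x\|\le\sqrt{s/\alpha}\le\frac2{\sqrt\alpha}\int_{s'}^s\sigma^{-1/2}d\sigma.$$
The sum of the two weights in these bounds satisfies (L). $\square$

*Proof of Proposition 5.2.* (a) Take $s_0=\bar\eta$. The only output covered by (L) is then $z=x$.

In (b) and (c), let $\mathcal R$ be the set of triples described in the statement. It is definable, and $\xi$ is bounded whenever $x$ and $z$ are. The inequality $h(x)-h(z)\ge\alpha\|z-x\|^2$ holds with $\alpha=(\mu_1+\mu_2)/2$ and $\alpha=(\rho-L_cL_F)/2$, respectively (Greenstein and Hallak, 2026a, Lemmas B.1 and D.1).

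(b) Let $e=f_1(z)-f_2(x)-\langle\xi,z-x\rangle$. Convexity of $f_2$ gives $e\ge h(z)$, and minimality of $z$ gives $e\le h(x)$.

Along a curve in $\mathcal R$, both $f_1(z(\sigma))-\langle\xi(\sigma_0),z(\sigma)\rangle$ and $f_2(x(\sigma))-\langle\xi(\sigma_0),x(\sigma)\rangle$ are minimal at $\sigma=\sigma_0$. Hence $(f_1\circ z)'=\langle\xi,z'\rangle$ and $(f_2\circ x)'=\langle\xi,x'\rangle$ almost everywhere. It follows that $e'=-\langle\xi',z-x\rangle$, and Lemma B.1 applies.

(c) Let $e=c(\ell)+\frac\rho2\|z-x\|^2$. Then $e\le h(x)$ by assumption. Also $e\ge h(z)$, because $\|F(z)-\ell\|\le\frac{L_F}2\|z-x\|^2$.

For a locally Lipschitz definable $c$ and an absolutely continuous curve $\ell$, we have $(c\circ\ell)'=\langle\xi,\ell'\rangle$ almost everywhere, for all $\xi\in\partial^Cc(\ell)$ (Davis et al., 2020, Theorem 5.8). In the DC case, apply this to $f$ and $g$ separately. Since $\ell'=\nabla F(x)z'+(\nabla F\circ x)'(z-x)$, the stationarity equation gives
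$$e'=\langle\xi,(\nabla F\circ x)'(z-x)\rangle-\rho\langle z-x,x'\rangle.$$
Thus $|e'|\le(L_F\|\xi\|+\rho)\|z-x\|\|x'\|$, and Lemma B.1 applies. $\square$

## Appendix C. Proofs for Section 6

Notation in this appendix is local. Implied constants depend only on $n$, $\theta$ and $r$.

### C.1 The function

Put $\beta=\theta/2$ and $\nu=1/(1-\beta)\in(1,2)$. Define
$$c_j=(\cos\log j,\ \sin\log j,\ j^{-1/4},0,\dots,0),\qquad b_j=j^{\beta-1},\qquad\sigma_j=j^{-\beta},$$
for all $j$ large enough that $\sigma_j\le1/(2\sqrt n)$. Note that $b_j^\nu=1/j$. The points $c_j$ satisfy
$$\|c_i-c_j\|\ge0.6\,\frac{|i-j|}j\quad(j/2\le i\le2j),\qquad \lim_{j\to\infty}j\|c_{j+m}-c_j\|=m\quad(m\in\mathbb N).\tag{7}$$

Let $Q_j$ be the axis-parallel cube with center $c_j$ and circumradius $1/(100j)$. Subdivide it dyadically to depth $\lceil2\log_2j\rceil$. Each smallest cube defines a unit-speed polygonal path $\pi$ in two parts. The *tree part* runs from the center of that cube, through the centers of its ancestors, to $c_j$. The path then continues in the direction of the last basis vector $e_n$, until its total length is $b_j/\sigma_j=j^{\theta-1}$. Let $\Pi_j$ be this finite set of paths.

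An edge that leaves a center of depth $m$ has length $\epsilon_m=2^{-m}/(100j)$. On this edge, the path parameter $\tau$ is at most $2\epsilon_m$, and the distance to $\partial Q_j$ is at least $\epsilon_m/\sqrt n$. So $B[\pi(\tau),\sigma_j\tau]\subseteq Q_j$ along the tree part. There are $2^{mn}$ edges at depth $m$, so the union $W_j$ of these balls satisfies
$$\operatorname{vol}W_j\lesssim\sum_m2^{mn}\epsilon_m^n\sigma_j^{n-1}\lesssim j^{-n}\sigma_j^{n-1}\log j.\tag{8}$$

Let $\Gamma$ be the closure of the set of all pairs $(\pi(\tau),\,b_j-\sigma_j\tau)$ with $\pi\in\Pi_j$. It is compact. The closure adds only the pairs $(z,0)$ with $z$ on the unit circle $\mathbb S$ of the first two coordinates. Define
$$H(x)=\min_{(z,\zeta)\in\Gamma}\{\zeta+\|x-z\|\},\qquad h=\tfrac{2\gamma}3H^\nu.$$
The function $H$ is $1$-Lipschitz and coercive, with minimum $0$. A trial point $y$ is accepted from $x$ exactly when
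$$H(y)^\nu+\tfrac34\|y-x\|^2<H(x)^\nu.\tag{9}$$
Every point of $Q_j$ is within $j^{-3}/100$ of the start of a path in $\Pi_j$. Therefore
$$H^\nu\le1/j+j^{-3}\quad\text{on }Q_j.\tag{10}$$

**Lemma C.1.** The function $h$ is directionally differentiable and has property 1 of Theorem 6.1.

*Proof.* If $H(x)=0$, then $H(y)^\nu\le\|y-x\|^\nu$, so $h$ has derivative $0$ at $x$.

Let $H(x)>0$. The pairs that come from $\mathbb S$ or from large $j$ have $\zeta\le H(x)/2$, and hence $\|x-z\|\ge H(x)/2$. Near $x$, their functions $\zeta+\|\cdot-z\|$ have uniformly bounded Hessians, so their infimum is semiconcave. The other pairs lie on finitely many segments, and the minimum over each segment is convex. Thus $H$ is locally a finite minimum of directionally differentiable functions.

Take a minimizing pair $(z,\zeta)$ at $x$. If $z\ne x$, then $H$ decreases at rate $1$ toward $z$. If $z=x$, then $x$ lies on a path in some $\Pi_j$, before its end, and $H(x)\le b_j$. Along this path $H$ decreases at rate at least $\sigma_j=b_j^{\nu-1}\ge H(x)^{\nu-1}$.

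Since $2(\nu-1)=\theta\nu$, in both cases $H^\nu$ decreases in some unit direction at rate at least $\min\{1,H(x)^\nu\}^\theta$. This is a lower bound on the norm of every Fréchet subgradient of $H^\nu$ at $x$. It passes to limiting subgradients by continuity. $\square$

### C.2 The accepted steps

Write $\varrho_j(y)=1/j+\|y-c_j\|$. All statements below hold for large $j$.

**Lemma C.2 (The channels are small).** There is a Borel set $V_j\subseteq\{\varrho_j\le1\}$ with
$$\int_{V_j}\varrho_j^{-n}\lesssim j\,\sigma_j^{n-1}\log j$$
and the following property. If $y\notin V_j$, $\|y-c_j\|\le2j^{-1/2}$ and $H(y)<b_{j-1}$, then
$$H(y)\ge b_i+\operatorname{dist}(y,Q_i)\quad\text{for some }i\in[j,2j].$$

*Proof.* Let $\|y-c_j\|\le2j^{-1/2}$ and $H(y)<b_{j-1}$, and take a minimizing pair $(z,\zeta)$ at $y$. Then $\|y-z\|<b_{j-1}\le j^{-1/2}$, so $\|z-c_j\|\le3j^{-1/2}$.

The third coordinate is $0$ on $\mathbb S$, and is within $1/(100i)$ of $i^{-1/4}$ on the paths in $\Pi_i$. It follows that $z=\pi(\tau)$ for some $\pi\in\Pi_i$ with $j/2\le i\le2j$. The last coordinate and (7), respectively, give
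$$\tau\lesssim\varrho_j(z),\qquad|i-j|/j\lesssim\varrho_j(z).$$
Since $\beta<1/2$, we have $b_{j-1}-b_i\lesssim(|i-j|+1)j^{\beta-2}\lesssim\sigma_j\varrho_j(z)$. Hence
$$\|y-z\|<b_{j-1}-b_i+\sigma_i\tau\lesssim\sigma_j\big(\varrho_j(y)+\|y-z\|\big).$$
As $\sigma_j\to0$, we obtain $\|y-z\|\le A\sigma_j\varrho_j(y)$ for a constant $A$.

Let $V_j$ consist of the points $y$ with $\varrho_j(y)\le1$ that, for some $i\in[j/2,2j]$, lie in $W_i$ or within $A\sigma_j\varrho_j(y)$ of the line $c_i+\mathbb Re_n$. By (8), each $W_i$ contributes $\lesssim\sigma_j^{n-1}\log j$ to the integral. Each line contributes $\lesssim\sigma_j^{n-1}$ on each of the $O(\log j)$ dyadic ranges of $\varrho_j$. Summing over $i$ proves the integral bound.

If $y\notin V_j$, then $z$ lies on the tree part of $\pi$, and $y$ is outside the ball $B[z,\sigma_i\tau]\subseteq Q_i$. Therefore
$$\operatorname{dist}(y,Q_i)\le\|y-z\|-\sigma_i\tau=H(y)-b_i.$$
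In particular $b_i<b_{j-1}$, so $i\ge j$. $\square$

Define the excess height over terrace $j$, and the region that the run will follow, by
$$\chi_j(x)=j^2\big(H(x)^\nu-1/j\big),\qquad B_j=B\big[c_j,\tfrac1{50j}\big],\qquad P_j=\{x\in B_j:0\le\chi_j(x)\le\tfrac12\}.$$

**Lemma C.3 (One terrace at a time).** Let $x\in P_j$.

(a) Every trial point in $Q_{j+1}$ is accepted.

(b) An accepted point $y\notin V_j$ either lies in $P_j$ or satisfies
$$y\in B_{j+1},\qquad\operatorname{dist}(y,Q_{j+1})\lesssim j^{\beta-2},\qquad0\le\chi_{j+1}(y)\le\chi_j(x)+\tfrac13.$$

*Proof.* (a) By (10), $j^2(H(x)^\nu-H(y)^\nu)\ge1-o(1)$ for $y\in Q_{j+1}$. By (7), $j\|y-x\|\le1.04$. Since $\frac34(1.04)^2<1$, (9) holds.

(b) By (9), $H(y)<b_{j-1}$ and $\|y-c_j\|\le2j^{-1/2}$. Lemma C.2 gives $i=j+m$, with $0\le m\le j$, such that
$$H(y)^\nu\ge1/i,\qquad\operatorname{dist}(y,Q_i)\le b_{j-1}-b_i\lesssim(m+1)j^{\beta-2}.$$
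The test (9) and the triangle inequality now give
$$\tfrac34j^2\|y-x\|^2<m+\tfrac12,\qquad j\|y-x\|\ge j\|c_i-c_j\|-0.03-O\big((m+1)j^{\beta-1}\big).$$
With the first part of (7), these inequalities bound $m$ by an absolute constant. The second part of (7) then gives $j\|y-x\|\ge m-0.04$. Since $\frac34(m-0.04)^2>m+\frac12$ for $m\ge2$, we have $m\le1$.

If $m=0$, then $y\in P_j$. If $m=1$, then (9) gives
$$\chi_{j+1}(y)\le\chi_j(x)+1-\tfrac34(0.96)^2+o(1)\le\chi_j(x)+\tfrac13.\qquad\square$$

### C.3 Proof of Theorem 6.1

It remains to prove property 2. The trial step has density $p(w)=\mathrm{const}\cdot\|w\|^{1-n}$ on $B[0,r]$.

*The start.* Fix a large $J$, and draw $x^0$ uniformly from $Q_J\setminus V_J$. By Lemma C.2 and $\beta(n-1)>3$, this set has at least half the volume of $Q_J$. Lemma C.2 applies at $x^0$ by (10). It must give $i=J$, because for $i>J$, (7) yields
$$\operatorname{dist}(x^0,Q_i)\ge\frac{i-J}{2J}>b_{J-1}-b_i.$$
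Thus $x^0\in P_J$.

*Stages.* Stage $j$ begins when the run enters $B_j$, and lasts until it enters $B_{j+1}$. We stop the run and declare failure in either of two cases:

- **(F1)** a trial point drawn during stage $j$ lies in $V_j$;
- **(F2)** two consecutive stages $j$ and $j+1$ begin outside $Q_j$ and $Q_{j+1}$, respectively.

Until failure, all iterates of stage $j$ lie in $P_j$. This follows by induction from Lemma C.3(b). A stage that begins in its cube has excess at most $1/j$, by (10). A stage that begins outside its cube follows one that began inside, so its excess is at most $\frac13+\frac1{j-1}\le\frac12$.

By Lemma C.3(a), each iteration ends stage $j$ with conditional probability at least $\epsilon_0/j$, for a constant $\epsilon_0\in(0,1)$. Indeed, $\operatorname{vol}Q_{j+1}\asymp j^{-n}$, and the trial density on $Q_{j+1}$ is $\asymp j^{n-1}$. So stage $j$ has conditional expected duration at most $j/\epsilon_0$.

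*Probability of (F2).* The balls $B_j$ and $B_{j+1}$ are at distance at least $1/(2j)$. Given the history at the start of stage $j$, the first point of stage $j+1$ therefore has a sub-probability density
$$\lesssim j\cdot j^{n-1}=j^n.\tag{11}$$
The points outside $Q_{j+1}$ that Lemma C.3(b) allows have volume $\lesssim j^{1-n}j^{\beta-2}$. So stage $j+1$ begins outside its cube with conditional probability $\lesssim j^{\beta-1}$. Applying this twice, (F2) occurs at index $j$ with probability $\lesssim j^{\theta-2}$.

*Probability of (F1).* Let $f_m$ be the sub-probability density of the $m$-th iterate of stage $j$, on the event that the stage has been reached and has not ended. By (11), or by the choice of $x^0$ when $j=J$, we have $\|f_0\|_\infty\lesssim j^n$. Also $\sum_m\|f_m\|_1\le j/\epsilon_0$. Separating rejected and accepted trials gives
$$f_{m+1}\le(1-\epsilon_0/j)f_m+f_m*p.$$
Split $p$ at radius $\epsilon_0r/(2j)$. The inner part has mass $\epsilon_0/(2j)$, and the outer part is bounded by $O(j^{n-1})$. Hence
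$$\|f_{m+1}\|_\infty\le\Big(1-\frac{\epsilon_0}{2j}\Big)\|f_m\|_\infty+O(j^{n-1})\|f_m\|_1.$$
Summing this recursion shows that $g=\sum_mf_m$ satisfies $\|g\|_\infty\lesssim j^{n+1}$.

The function $g$ is supported in $B_j$ and has $\|g\|_1\lesssim j$. So $g*p\lesssim j^{n+1}$ everywhere, and $g*p\lesssim j\varrho_j^{1-n}$ outside $B[c_j,1/j]$. Together these give $g*p\lesssim j\varrho_j^{-n}$ on $\{\varrho_j\le1\}$. By Lemma C.2,
$$\mathbb P\big(\text{(F1) occurs in stage }j\big)\le\int_{V_j}g*p\lesssim j^{2-\beta(n-1)}\log j.$$

*Conclusion.* Both failure bounds are summable in $j$, because $\theta<1$ and $\beta(n-1)>3$. For large $J$, the total failure probability is below $\epsilon$. By averaging, the same holds for some deterministic $x^0$.

Without failure, the run almost surely passes through $B_J,B_{J+1},\dots$ in order and spends a finite time in each. The angles $\log j$ tend to infinity, and their increments tend to zero. Hence the set of accumulation points is exactly $\mathbb S$. $\square$
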